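\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{On Tilings and the Rate Penalty\\ in the Wyner-Ziv Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In lossy source coding, withholding the side information from the encoder usually costs rate. We ask when it costs nothing in a model used for superposition coding: the source is the sum of uniform side information and independent noise on a finite group, and the Hamming distortion lies strictly between its lossless and zero-rate values. For abelian groups and noise with at least three values, we prove that the penalty vanishes if and only if the noise is uniform on a set that tiles the group by translations. The result is stable, with constants that do not depend on the group. Combined with a recent theorem on tilings, it shows that no algorithm decides whether a given noise on $\Z^3$ has zero penalty for all finitely supported side information. We also settle the case of two-valued noise on finite abelian groups, and determine which noise probabilities allow zero penalty on some finite, possibly non-abelian, group.
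\end{abstract}

\section{Introduction}
When a source $X$ must be described to a decoder that holds correlated side information $Y$, a basic question is whether the encoder would gain by seeing $Y$ too. In lossless coding it would not, as Slepian and Wolf proved \cite{sw}. In lossy coding it generally would. The excess of the Wyner-Ziv function \cite{wz} over the conditional rate-distortion function is called the \emph{rate penalty}, or rate loss.

A few families are known to have no penalty. Under squared error this holds for jointly Gaussian pairs \cite{wyner78}. Pradhan et al.~extended it to $X=Y+Z$ with independent Gaussian noise $Z$ and arbitrary $Y$ \cite{pcr}. For discrete sources it holds when $Y$ is an erased version of $X$ \cite{vw,pdt}. By contrast, the doubly symmetric binary source has a positive penalty under Hamming distortion \cite{wz}. Zamir bounded the penalty from above by the minimax capacity of an additive noise channel \cite{zamir}. For the dual problem of writing on dirty paper, Cohen and Zamir showed that noise whose values have distinct differences makes the loss large \cite{cz}. A general condition for zero penalty appears already in \cite{wz}, but it is a Markov condition on an optimal test channel and does not identify the sources that satisfy it.

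Cappellari \cite{cap} analyzed the superposition of two independent codes for the model $X=Y+Z$ on a finite group, with uniform $Y$ and Hamming distortion. He obtained an achievable rate and showed that, with time-sharing, it meets the Wyner-Ziv bound for the binary group. On larger groups the noise has a shape as well as a list of probabilities. The conditional rate-distortion function depends only on the list, whereas the Wyner-Ziv function may depend on both. Hence, in this paper, we ask which noises have no penalty in this model, that is, which ones play the role of the Gaussian noise in \cite{pcr}.

For a finite abelian group, noise with at least three values, and any distortion strictly between the lossless and zero-rate values, the answer is that the noise must be uniform on a \emph{translational tile}. Sufficiency is the easy half. A tiling gives a coloring of the kind used in zero-error coding \cite{wits} and syndrome coding \cite{wyner74}, and the color can be quantized. Our main contribution is the converse, which to our knowledge is new, and which we prove in a quantitative form. Nonuniform noise has a penalty bounded away from zero over all finite abelian groups. For uniform noise the penalty lies between constant multiples of $\delta^2$ and $\delta$, where $\delta$ is the fraction of the group left uncovered by the best packing of translates of the support. The exponent $2$ is optimal. Since the constants do not depend on the group, the characterization passes to the lattice $\Z^d$.

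The paper proceeds as follows. Section \ref{s:review} recalls the model and expresses the penalty through a divergence. Section \ref{s:main} proves the characterization, and then treats two-valued noise, lattice sources, and non-abelian groups. Section \ref{s:issues} describes a superposition code for tiles, and Section \ref{s:concl} concludes.

\section{Superposition Coding and the Rate Penalty}\label{s:review}
Consider independent repetitions of
\[
X=Y+Z\;,
\]
where $Y$ and $Z$ are independent and take finitely many values in an abelian group $\G$. Let $p$ be the law of $Z$, let $S$ be its support, and let $k=|S|\ge2$. The largest and smallest values of $p$ on $S$ are $p_{\max}$ and $p_{\min}$. Logarithms are natural. The expected fraction of wrong symbols must not exceed $D$, and \emph{throughout the paper} we assume
\[
0<D<1-p_{\max}\;.
\]
There is never a penalty at $D=0$ or for $D\ge1-p_{\max}$.

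In the scheme of \cite{cap}, $\G$ is finite and $Y$ is uniform. The encoder approximates $x^n$ by a sum $c_0^n+c_1^n$ of words from two codes $\mathcal{C}_0,\mathcal{C}_1\subset\G^n$, and sends $c_1^n$. The decoder maps $y^n-c_1^n$ to a word $\hat c_0^n\in\mathcal{C}_0$ and outputs $\hat c_0^n+c_1^n$. The rate obtained there is
\begin{equation}\label{e:cap}
H(p\ast\nu)-H(\nu)\;,
\end{equation}
where $\nu$ has mass $1-D$ at zero and is constant elsewhere.

We consider all coding schemes. A \emph{description} consists of a finite-valued variable $U$, generated from $X$ by a channel $P_{U|X}$, and an estimate $\hat X=Y+\sigma(U,Y)$. We let $\sigma$ take values in $S$, since any other value is always wrong. Write $P_e=\Pr[\hat X\ne X]$. The Wyner-Ziv theorem \cite{wz} states that the least achievable rate is
\[
R_{WZ}(D)=\min\{I(X;U|Y):P_e\le D\}\;,
\]
and the minimum is attained. If the encoder also knows $Y$, the least rate is the ordinary rate-distortion function $R_Z(D)$ of the noise. The penalty is
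\[
\Delta(D)=R_{WZ}(D)-R_Z(D)\ge0\;.
\]

The function $R_Z$ was found by Erokhin \cite{erokhin}. There is a unique $\theta>0$, smaller than the second largest of the $k$ probabilities, such that $\sum_z\min\{p(z),\theta\}=D+\theta$. For $a,z\in S$ put
\begin{gather*}
\beta=\frac{1-D}{\theta}\;,\qquad \lambda(z)=\max\Big\{1,\frac{p(z)}{\theta}\Big\}\;,\\
Q_a(z)=\frac{p(z)}{\lambda(z)}\,\beta^{\ind{z=a}}\;.
\end{gather*}
In this notation Erokhin's formula reads
\begin{equation}\label{e:erokhin}
R_Z(D)=(1-D)\ln\beta-\mathbb{E}\ln\lambda(Z)\;.
\end{equation}
We use three elementary facts.
\begin{itemize}
\item We have $1\le\lambda(z)<\beta$, since $\theta<p_{\max}<1-D$.
\item The total mass of $Q_a$ is $D+\theta+(\beta-1)\min\{p(a),\theta\}\le1$. Equality holds exactly when $p(a)\ge\theta$, and then $Q_a(a)=1-D$.
\item The function $\lambda$ is constant exactly when $p$ is uniform on $S$. The $Q_a$ are then the rows of the $k$-ary symmetric channel with error probability $D$, and $R_Z(D)=\ln k-H(Q_a)$.
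\end{itemize}

Define the \emph{excess} of a description as $\eps=\mathbb{E}\,\eps(Y)$, where
\[
\eps(y)=\sum_{u,z}P_{UZ|Y}(u,z|y)\ln\frac{P_{Z|UY}(z|u,y)}{Q_{\sigma(u,y)}(z)}\;.
\]
Since $Q_a$ has mass at most one, $\eps(y)\ge0$. Equality holds exactly when the posterior of $Z$ equals $Q_{\sigma(u,y)}$ for every $u$ that can occur with $y$.

\begin{lemma}\label{l:excess}
Every description satisfies
\begin{equation}\label{e:identity}
I(X;U|Y)=R_Z(D)+(D-P_e)\ln\beta+\eps\;.
\end{equation}
In particular, an optimal description has $\eps\le\Delta(D)$. Moreover, $\Delta(D)=0$ if and only if some description has $\eps=0$.
\end{lemma}

\emph{Proof}: By the definition of $Q_a$,
\[
\eps=H(Z)-H(Z|U,Y)+\mathbb{E}\ln\lambda(Z)-(1-P_e)\ln\beta\;.
\]
The first two terms equal $I(X;U|Y)$, so (\ref{e:erokhin}) gives (\ref{e:identity}). An optimal description has $P_e\le D$, hence $\eps\le\Delta(D)$. If $\eps=0$, every $Q_{\sigma(u,y)}$ that occurs is a posterior and so has mass one. Then $P_e=D$, and (\ref{e:identity}) gives $\Delta(D)=0$. \done

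The number $\eps(y)$ is determined by $\sigma(\cdot,y)$ and the restriction of $P_{U|X}$ to inputs in $y+S$. Therefore, whether the penalty vanishes depends on $Y$ only through its support.

For finite $\G$, call a nonzero function $F:\G\to[0,\infty)$ a \emph{profile} if for every $y\in\G$ there are $g_y\ge0$ and $a_y\in S$ with
\begin{equation}\label{e:profile}
F(y+z)=g_y\,\beta^{\ind{z=a_y}}/\lambda(z)\quad\text{for all }z\in S\;.
\end{equation}

\begin{lemma}\label{l:profile}
Let $\G$ be finite and $Y$ uniform. If $\Delta(D)=0$, there is a profile. If there is a profile and $p_{\min}\ge\theta$, then $\Delta(D)=0$.
\end{lemma}

\emph{Proof}: If $\eps=0$, Bayes' rule shows that $F(x)=P_{U|X}(u|x)$ is a profile for every $u$ of positive probability. Conversely, given a profile, take $u\in\G$, $P_{U|X}(u|x)=F(u+x)/\sum F$ and $\sigma(u,y)=a_{u+y}$. The posterior of $Z$ is proportional to $Q_{\sigma(u,y)}$, which has mass one. Hence $\eps=0$. \done

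\section{Tilings and Zero Rate Penalty}\label{s:main}
A set $T\subset\G$ is a \emph{packing} if the sets $t-S$, $t\in T$, are disjoint. It is a \emph{tiling} if they also cover $\G$. By reflection, a tiling exists if and only if $\G$ can be partitioned into translates of $S$, and we then call $S$ a \emph{tile}. For finite $\G$, the \emph{packing defect} is
\[
\delta=1-\max\{k|T|/|\G|:T\text{ is a packing}\}\;,
\]
so that $\delta=0$ exactly for tiles.

Given a tiling $T$, let the \emph{color} $\chi(x)$ be the unique $s\in S$ with $x+s\in T$. For $r,s\in S$ we have
\begin{equation}\label{e:inv}
\chi(y+r)=s\iff\chi(y+s)=r\;,
\end{equation}
because both sides say that $y+r+s\in T$. Thus $r\mapsto\chi(y+r)$ is an \emph{involution} of $S$, that is, a map equal to its own inverse. The converse below works by recovering such involutions from an arbitrary description.

\begin{theorem}\label{t:direct}
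Let $Z$ be uniform on $S$. If $S$ is a tile of the abelian group $\G$, then $\Delta(D)=0$ for every finitely supported $Y$. If $\G$ is finite abelian and $Y$ is uniform, then for any $S$
\[
\Delta(D)\le\frac{\ln k}{D}\,\delta\;.
\]
\end{theorem}

\emph{Proof}: Let $S$ be a tile. By (\ref{e:inv}), $\chi(X)$ is uniform on $S$ and independent of $Y$. Pass it through the $k$-ary symmetric channel with error probability $D$ to obtain $U$. Then $I(X;U|Y)=R_Z(D)$. Again by (\ref{e:inv}), the estimate $\sigma(U,Y)=\chi(Y+U)$ equals $Z$ exactly when $U=\chi(X)$. Hence $P_e=D$.

For the second claim, take a largest packing $T$. Put $F(x)=\beta^{\ind{x\in T}}$ and $P_{U|X}(u|x)=F(u+x)/\sum F$. If $U+Y\in T-S$, the posterior of $Z$ is one of the $Q_a$. Otherwise it is uniform, and this happens with probability $\delta|\G|/\sum F\le\delta$. We obtain a description with rate at most $R_Z(D)$ and $P_e\le D+\delta$. Now use instead $U=X$, which has rate $\ln k$ and no errors, for a fraction $\delta/(D+\delta)$ of the time. This brings the distortion to at most $D$ and adds at most $(\delta/D)\ln k$ to the rate. \done

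\begin{theorem}\label{t:converse}
Let $\G$ be finite abelian, $Y$ uniform, and $k\ge3$. There is $\kappa>0$, depending only on $D$ and the list of the $k$ probabilities, such that every description satisfies
\[
\eps\ge
\begin{cases}
\kappa & \text{if $p$ is not uniform on $S$,}\\
\kappa\,\delta^2 & \text{if $p$ is uniform on $S$.}
\end{cases}
\]
The same lower bounds hold for $\Delta(D)$.
\end{theorem}

\emph{Proof}: The last claim follows from the first by Lemma \ref{l:excess}. Fix a description, with $U$ taking values in $\mathcal{U}$. Below, $C$ denotes constants that depend only on $D$ and the list of probabilities.

Let $\G$ act on $\Omega=\mathcal{U}\times\G$ by $(u,y)+z=(u,y+z)$. Let $f$ and $g$ be the laws of $(U,X)$ and $(U,Y)$, and regard $\sigma$ as a function on $\Omega$. Since $X$ and $Y$ are both uniform,
\[
\Pr[(U,Y)=w,\ Z=z]=p(z)f(w+z)\;.
\]
Put $g_z(w)=g(w)\beta^{\ind{z=\sigma(w)}}/\lambda(z)$. Then $\eps$ is the divergence of $p(z)f(w+z)$ from $p(z)g_z(w)$, and the latter has total mass at most one. The inequality $x\ln(x/x')\ge x-x'+(\sqrt{x}-\sqrt{x'})^2$ gives
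\begin{equation}\label{e:hell}
\sum_{w,z}p(z)\Big(\sqrt{f(w+z)}-\sqrt{g_z(w)}\Big)^2\le\eps\;.
\end{equation}

\emph{Step 1: a constraint from commutativity.} Let $b=\sqrt\beta>1$. For a map $\pi:S\to S$, define a quadratic form on $\mathbb{R}^S$ by
\[
\Phi_\pi(a)=\sum_{r,s\in S}\big(b^{\ind{\pi(r)=s}}a_r-b^{\ind{\pi(s)=r}}a_s\big)^2\;.
\]
For $w\in\Omega$ and $r\in S$ put
\[
\pi_w(r)=\sigma(w+r)\;,\qquad a_r(w)=\sqrt{\lambda(r)g(w+r)}\;,
\]
and let $\Phi(w)=\Phi_{\pi_w}(a(w))$. The $(r,s)$ term of $\Phi(w)$ equals
\[
\lambda(r)\lambda(s)\Big(\sqrt{g_s(w+r)}-\sqrt{g_r(w+s)}\Big)^2\;.
\]
Since $r+s=s+r$, (\ref{e:hell}) compares both square roots with the same number $\sqrt{f(w+r+s)}$. Hence
\begin{equation}\label{e:energy}
\sum_w\Phi(w)\le\frac{4k\beta^2}{p_{\min}}\,\eps\;.
\end{equation}

\emph{Step 2: two possible patterns.} We claim that $\Phi_\pi$ is positive definite unless $\pi$ is an involution or a constant map. Suppose that $\Phi_\pi(a)=0$ and $a\ne0$. All coordinates of $a$ are then nonzero and have the same sign, say positive, and
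\begin{equation}\label{e:ratio}
a_s/a_r=b^{\ind{\pi(r)=s}-\ind{\pi(s)=r}}\;.
\end{equation}
If $a$ is constant, then $\pi(r)=s$ is equivalent to $\pi(s)=r$, so $\pi$ is an involution. Suppose that $a$ is not constant. By (\ref{e:ratio}), $a_r<a_s$ forces $\pi(r)=s$ and $\pi(s)\ne r$. Taking for $r$ a minimizer of $a$, we see that $a$ has a unique maximizer $t$. Every $r\ne t$ then satisfies $\pi(r)=t$ and $\pi(t)\ne r$. So $\pi\equiv t$, and the claim follows.

Let $B$ be the set of $w$ for which $\pi_w$ is neither an involution nor constant. Write $\|\cdot\|_A$ for the $\ell^2$ norm on a set $A\subset\Omega$. There are only finitely many maps $\pi$, so the claim gives $\sum_r a_r(w)^2\le C\Phi(w)$ on $B$. By (\ref{e:energy}),
\begin{equation}\label{e:B}
\|a_r\|_B\le C\sqrt\eps\quad\text{for all }r\in S\;.
\end{equation}

\emph{Step 3: constant patterns have little mass.} Fix $t\in S$ and let $A=\{w:\pi_w\equiv t\}$. Take any $r\in S\setminus\{t\}$. Since $k\ge3$, we can choose $s\in S\setminus\{r,t\}$. For $w\in A$ put
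\[
w'=w+t-r\;,\qquad w''=w+s-r\;.
\]
We show that
\begin{equation}\label{e:prop}
w'\in A\quad\text{or}\quad w'\in B\quad\text{or}\quad w''\in B\;.
\end{equation}
From the definitions,
\[
\pi_{w'}(r)=\pi_{w''}(r)=t\;,\qquad\pi_{w'}(s)=\pi_{w''}(t)\;.
\]
Assume that $w',w''\notin B$. Then $\pi_{w''}(t)$ equals $t$ if $\pi_{w''}$ is constant, and equals $r$ if $\pi_{w''}$ is an involution. In both cases $\pi_{w'}(s)\in\{r,t\}$. An involution that sends $r$ to $t$ cannot send $s$ into $\{r,t\}$. So $\pi_{w'}$ is constant with value $t$, which proves (\ref{e:prop}).

For $w\in A$, the $(r,t)$ and $(s,t)$ terms of $\Phi(w)$ give
\begin{equation}\label{e:growth}
|a_t(w)-b\,a_v(w)|\le\sqrt{\Phi(w)}\quad\text{for }v\in\{r,s\}\;.
\end{equation}
In particular,
\begin{equation}\label{e:low}
\|a_t\|_A\ge b\|a_r\|_A-C\sqrt\eps\;.
\end{equation}
On the other hand, $a_t(w)=\gamma\,a_r(w')$, where $\gamma=\sqrt{\lambda(t)/\lambda(r)}<b$. Similarly $a_s(w)\le b\,a_r(w'')$, so (\ref{e:growth}) gives
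\[
a_t(w)\le\beta\,a_r(w'')+\sqrt{\Phi(w)}\;.
\]
Split $A$ according to the three cases of (\ref{e:prop}), and note that $w\mapsto w'$ and $w\mapsto w''$ are injective. On the first part, $a_t$ has norm at most $\gamma\|a_r\|_A$. On the other two it has norm at most $C\sqrt\eps$, by (\ref{e:energy}) and (\ref{e:B}). Thus
\begin{equation}\label{e:up}
\|a_t\|_A\le\gamma\|a_r\|_A+C\sqrt\eps\;.
\end{equation}
Since $\gamma<b$, (\ref{e:low}) and (\ref{e:up}) bound both $\|a_r\|_A$ and $\|a_t\|_A$ by $C\sqrt\eps$.

Let $M$ be the set of $w$ for which $\pi_w$ is not an involution. As $t$ and $r\ne t$ were arbitrary, these bounds and (\ref{e:B}) give
\begin{equation}\label{e:M}
\|a_r\|_M\le C\sqrt\eps\quad\text{for all }r\in S\;.
\end{equation}

\emph{Step 4: nonuniform noise.} Outside $M$, the two exponents in each term of $\Phi(w)$ agree, so $(a_r(w)-a_s(w))^2\le\Phi(w)$. Together with (\ref{e:energy}) and (\ref{e:M}), this yields
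\begin{equation}\label{e:flat}
\|a_r-a_s\|_\Omega\le C\sqrt\eps\quad\text{for all }r,s\in S\;.
\end{equation}
But $\|a_r\|_\Omega=\sqrt{\lambda(r)}$, and therefore $|\sqrt{\lambda(r)}-\sqrt{\lambda(s)}|\le C\sqrt\eps$. If $p$ is not uniform, $\lambda$ is not constant, and we obtain $\eps\ge\kappa$.

\emph{Step 5: rounding to a packing.} Let $p$ be uniform, so that $\lambda$ is a constant larger than one. We know that involutions prevail with respect to the weight $g$, and we must remove this weight. For $y\in\G$, define a distribution on $\Omega$ by $\mu_y(w)=g(w+y)$. By (\ref{e:flat}) and the Cauchy-Schwarz inequality,
\begin{equation}\label{e:tv}
\|\mu_{y+r}-\mu_{y+s}\|_1\le C\sqrt\eps\quad\text{for all }r,s\in S\;.
\end{equation}
We use correlated sampling \cite{kt,holenstein}. Draw independent uniform points $(\xi_i,\eta_i)$, $i\ge1$, of $\Omega\times[0,1]$, and let $\omega_y$ be the first $\xi_i$ with $\eta_i<\mu_y(\xi_i)$. Then $\omega_y$ has law $\mu_y$. By considering the first point accepted for either $y$ or $y'$, we get
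\[
\Pr[\omega_y\ne\omega_{y'}]\le\|\mu_y-\mu_{y'}\|_1\;.
\]

Define a random coloring $\chi:\G\to S$ by $\chi(y)=\sigma(\omega_y+y)$. Call $y$ \emph{good} if $r\mapsto\chi(y+r)$ is an involution of $S$. If all the $\omega_{y+r}$, $r\in S$, equal one point $\omega$, this map is $\pi_{\omega+y}$. By (\ref{e:tv}), they fail to be equal with probability at most $C\sqrt\eps$. Moreover, for any fixed $r\in S$,
\[
\Pr[\omega_{y+r}+y\in M]=\sum_{w\in M}g(w+r)\le\min\{1,C\eps\}
\]
by (\ref{e:M}). So each $y$ is good except with probability $C\sqrt\eps$. Fix a realization in which all but a fraction $C\sqrt\eps$ of the points are good, and let
\[
T=\{x\in\G:\chi(x-r)=r\text{ for all }r\in S\}\;.
\]
If $x\in T$ and $y\in x-S$, then $x=y+\chi(y)$. Hence $T$ is a packing.

Finally, suppose that $y-r$ is good for every $r\in S$, and let $s=\chi(y)$. The involution at $y-r$ sends $r$ to $s$. So it sends $s$ to $r$, which means that $\chi(y+s-r)=r$. Thus $y+s\in T$, and $y$ is covered. It follows that $\delta\le kC\sqrt\eps$. \done

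Since zero penalty depends only on the support of $Y$, the two theorems give the characterization.

\begin{corollary}\label{c:main}
Let $\G$ be finite abelian, let $Y$ have full support, and let $k\ge3$. Then $\Delta(D)=0$ if and only if $Z$ is uniform on a tile of $\G$. In particular, if the penalty vanishes at one distortion in $(0,1-p_{\max})$, it vanishes at all of them.
\end{corollary}

For example, let $\G=GF(2)^l$ with $l\ge2$, and let $Z$ be uniform on the words of weight at most one. The distortion counts wrong $l$-bit symbols. A tiling is then a perfect single-error-correcting code, so there is no penalty exactly when $l+1$ is a power of two.

\subsection{Two-Valued Noise}
Step 3 needs three distinct noise values. With only two, the penalty can vanish at isolated distortions.

\begin{theorem}\label{t:two}
Let $\G$ be finite abelian and let $Y$ have full support. Let $S=\{s,t\}$ with $p(s)\ge p(t)$, and let $m$ be the order of $t-s$. Then $\Delta(D)=0$ if and only if
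\begin{equation}\label{e:res}
\ln\frac{p(s)}{p(t)}=\Big(1-\frac{2j}{m}\Big)\ln\frac{1-D}{D}
\end{equation}
for some integer $j$ with $1\le j\le m/2$.
\end{theorem}

\emph{Proof}: We may take $Y$ uniform. Here $\theta=D<p(t)$, $\beta=(1-D)/D$ and $\lambda=p/D$. By Lemma \ref{l:profile}, zero penalty is equivalent to the existence of a profile. Condition (\ref{e:profile}) says that $F(y+s)$ and $F(y+t)$ either both vanish or satisfy
\[
\frac{F(y+t)}{F(y+s)}=\frac{p(s)}{p(t)}\,\beta^{\pm1}\;.
\]
A profile is therefore positive on some coset of the subgroup generated by $t-s$. The product of the $m$ ratios around this coset is one. If $j$ of the signs are positive, this is (\ref{e:res}), and $1\le p(s)/p(t)<\beta$ gives $1\le j\le m/2$. Conversely, under (\ref{e:res}), any choice of $j$ positive signs defines $F$ consistently on one coset. Setting $F=0$ elsewhere gives a profile. \done

For equal probabilities, (\ref{e:res}) says that $m$ is even, which is again the tiling condition. For unequal probabilities, the penalty has exactly $\lfloor(m-1)/2\rfloor$ zeros in $(0,p(t))$. The doubly symmetric binary source has $m=2$ and no zeros, in agreement with \cite{wz}. On $\Z_4$, the noise with $p(0)=2/3$ and $p(1)=1/3$ has a positive penalty on all of $(0,1/3)$ except at $D=1/5$, where $F=(8,4,2,1)$ is a profile.

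\subsection{Lattice Sources}
Assume now that $\G=\Z^d$. Let $\Delta_N^{\rm box}$ be the penalty when $Y$ is uniform on $\Lambda_N=\{0,\dots,N-1\}^d$. Let $\Delta_N^{\rm tor}$ be the penalty on the torus $\Z_N^d$, with uniform side information and the noise reduced modulo $N$. We take $N$ large enough that reduction is injective on $S$.

\begin{theorem}\label{t:lattice}
Fix $D$ and a noise on $\Z^d$ with $3\le k<\infty$. If $Z$ is uniform on a tile of $\Z^d$, then $\Delta(D)=0$ for every finitely supported $Y$, and $\Delta_N^{\rm tor}=O(N^{-2})$. Otherwise,
\[
\liminf_{N\to\infty}\Delta_N^{\rm box}>0\quad\text{and}\quad\liminf_{N\to\infty}\Delta_N^{\rm tor}>0\;.
\]
\end{theorem}

\emph{Proof}: Translate $S$ so that $0\in S$, and identify the torus with $\Lambda_N$ as a set.

We begin with the second claim. A description for the box gives one for the torus, with the same $\sigma$ and with the channel restricted to inputs in $\Lambda_N$. This leaves $\eps(y)$ unchanged whenever $y+S\subset\Lambda_N$. The other points form a fraction $O(1/N)$, and there $\eps(y)\le\max_{a,z}\ln(1/Q_a(z))$. So if either lower limit is zero, Lemma \ref{l:excess} gives descriptions on a sequence of tori whose excess tends to zero. By Theorem \ref{t:converse}, $p$ is uniform and the packing defects $\delta_N$ of these tori tend to zero.

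Lift the largest packings to periodic packings of $\Z^d$. Once $(2L+1)^d\delta_N<1$, the union bound shows that some translate of the lifted packing covers all of $\{-L,\dots,L\}^d$. We thus have such a packing for every $L$. A subsequence of their indicator functions converges pointwise, and the limit is a tiling.

Now let $Z$ be uniform on a tile, and let $\chi:\Z^d\to S$ be the coloring of a tiling. By Theorem \ref{t:direct}, only the bound on $\Delta_N^{\rm tor}$ remains. Let $\ell$ be the diameter of $S$ in the maximum norm, and for $x\in\Lambda_N$ put
\[
W(x)=\max\big\{0,\ \min_i\min\{x_i,N-1-x_i\}-\ell\big\}\;.
\]
This function is $1$-Lipschitz on the torus, and $K=\sum_xW(x)^2$ has order $N^{d+2}$. Draw $X'$ with law $\mu=W^2/K$, independently of $(Y,Z)$. Let $V=X'-X$ modulo $N$. Let $J$ be the output of the $k$-ary symmetric channel with error probability $D$ and input $\chi(X')$. We take $U=(V,J)$.

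The decoder knows $Y'=Y+V\in\Lambda_N$, computed modulo $N$. Since $W(X')>0$, the equality $X'=Y'+Z$ holds in $\Z^d$. By (\ref{e:inv}), the estimate $\chi(Y'+J)$ of $Z$ has error probability $D$. The rate is
\[
I(X;V|Y)+I(X;J|V,Y)\le I(Z;Y')+R_Z(D)\;,
\]
because $(Z,Y')$ is independent of $Y$ and $H(J|V,Y)\le\ln k$.

Given $Z=z$, the law of $Y'$ is $\mu(\cdot+z)$. Let $\bar\mu$ be the average of these $k$ laws, and let $W_*(y)=\max_{z\in S}W(y+z)$. Then
\[
|\mu(y+z)-\bar\mu(y)|\le\frac{2\ell W_*(y)}{K}\;,\qquad\bar\mu(y)\ge\frac{W_*(y)^2}{kK}\;.
\]
Bounding the divergence by the $\chi^2$ distance, we get $I(Z;Y')\le4k\ell^2N^d/K=O(N^{-2})$. \done

For $Z$ uniform on $\{0,1,2\}\subset\Z_N$ with $3\nmid N$, the defect is $1/N$ or $2/N$. Theorems \ref{t:converse} and \ref{t:lattice} show that the penalty has order exactly $N^{-2}$. Hence the exponent $2$ in Theorem \ref{t:converse} cannot be lowered.

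Two results on tilings now carry over to source coding. Greenfeld and Tao \cite{gt} constructed, for large $d$, a finite tile of $\Z^d$ with no tiling invariant under a finite-index subgroup, and \cite{oai} gives one for $d=3$. Sets of at most two points always tile $\Z^d$ periodically, so such a tile has $k\ge3$. Uniform noise on it has no penalty on the lattice, yet by Corollary \ref{c:main} it has a positive penalty on every large torus. Furthermore, Demaine and Langerman \cite[Theorem 1.1]{dl} proved that for each fixed $d\ge3$ it is undecidable whether a given finite set tiles $\Z^d$ by translations. With Theorem \ref{t:lattice}, their result gives the following.

\begin{corollary}
Fix $d\ge3$ and $D=1/2$. No algorithm decides, given a finite set $S\subset\Z^d$ with $|S|\ge3$, whether uniform noise on $S$ has zero penalty for every finitely supported $Y$.
\end{corollary}

\subsection{Non-Abelian Groups}
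Finally, let $\G$ be any finite group, written multiplicatively, with $X=YZ$ and $Y$ uniform. The proofs of Lemmas \ref{l:excess} and \ref{l:profile} do not use commutativity and remain valid. Corollary \ref{c:main} does not extend, and we can say exactly which lists of probabilities become possible.

\begin{theorem}\label{t:nonab}
Let $p_1\ge\dots\ge p_k>0$ sum to one, with $k\ge2$ and $0<D<1-p_1$. The following are equivalent.
\begin{enumerate}
\item Some finite group has distinct elements $z_1,\dots,z_k$ such that the noise with $p(z_l)=p_l$ has $\Delta(D)=0$.
\item We have $p_2=\dots=p_k$, and $\ln(p_1/p_2)$ is a rational multiple of $\ln\big((k-1)(1-D)/D\big)$.
\end{enumerate}
\end{theorem}

\emph{Proof}: Note that $p_2=\dots=p_k$ implies $\theta=D/(k-1)<p_k$, $\lambda=p/\theta$ and $\beta=(k-1)(1-D)/D$.

Assume 1), and let $F$ be a profile. Choose $y$ so that $F(yz_k)$ is the least positive value of $F$. Then $g_y>0$, and every $z\in S\setminus\{a_y\}$ satisfies
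\[
g_y/\lambda(z)=F(yz)\ge F(yz_k)\ge g_y/\lambda(z_k)\;.
\]
One of $z_1,z_2$ differs from $a_y$, so $\lambda(z_2)\le\lambda(z_k)$. Since $p_2>\theta$, this forces $p_k=p_2$. Next let $v=z_2^{-1}z_1$, and let $m$ be its order. By (\ref{e:profile}), whenever $F(x)>0$, the ratio $F(xv)/F(x)$ is $p_2/p_1$ times an integer power of $\beta$. Multiplying along $x,xv,\dots,xv^m=x$ shows that $(p_1/p_2)^m$ is an integer power of $\beta$. This proves 2).

Assume 2). Since $1\le p_1/p_2<\beta$, we can write $p_1/p_2=\tau^i$ and $\beta=\tau^j$, with $\tau>1$ and integers $0\le i<j$. In what follows, intervals consist of integers. Build an array with $k$ columns from these rows.
\begin{itemize}
\item Type $1$: the row $(e+j-i,e,\dots,e)$, taken once for each $e\in[0,i+j)$ and $k-2$ more times for each $e\in[0,i)$.
\item Type $l$, for $2\le l\le k$: the row $(e,e+i,\dots,e+i)$ with $j$ added in column $l$, taken once for each $e\in[0,j-i)$.
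\end{itemize}
Raising $\tau$ to the entries of a row of type $l$ gives a vector proportional to $\big(\beta^{\ind{z=z_l}}/\lambda(z)\big)_z$.

Column $1$ contains $[j-i,2j)$ once, $[j-i,j)$ another $k-2$ times, and $[0,j-i)$ a total of $k-1$ times. Every other column contains $[0,i+j)$ and $[i+j,2j)$ once each, and $[0,i)$ and $[i,j)$ another $k-2$ times each. So all columns hold the same multiset, made of one copy of $[0,2j)$ and $k-2$ copies of $[0,j)$.

Let $h(\rho)$ be the first entry of row $\rho$. There are then permutations $z_1,\dots,z_k$ of the $kj$ rows, acting on the right, such that the entry in row $\rho$ and column $l$ is $h(\rho z_l)$. They are distinct, because a row of type $l$ has its unique maximum in column $l$. For a fixed row $\rho_0$, the function $F(x)=\tau^{h(\rho_0x)}$ is a profile on the symmetric group of the rows. Lemma \ref{l:profile} gives 1). \done

For example, the probabilities $(1/2,1/4,1/4)$ can be placed on three permutations of six letters so that there is no penalty at $D=1/3$. By Theorem \ref{t:converse}, the penalty for the same probabilities and distortion is bounded away from zero over all finite abelian groups.

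\section{Implementation Issues}\label{s:issues}
The practical obstacle identified in \cite{cap} is that the encoder must quantize over $\mathcal{C}_0$, which has to be a good channel code. For noise uniform on a tile of a finite abelian group, a scalar code suffices in this role. Let $T$ be a tiling with coloring $\chi$, applied symbol by symbol. Take $\mathcal{C}_0=T^n$, and let $\mathcal{C}_1\subset(-S)^n$ be any source code for a uniform $k$-ary source.

The encoder first quantizes $x^n$ to $c_0^n=x^n+\chi(x^n)$. It then quantizes the residual $-\chi(x^n)$, which is uniform on $(-S)^n$, to a word $c_1^n\in\mathcal{C}_1$. The decoder applies the same scalar quantizer to $y^n-c_1^n$ and adds $c_1^n$, which gives
\[
\hat x^n=y^n+\chi(y^n-c_1^n)\;.
\]
By (\ref{e:inv}), $\hat x^n$ differs from $x^n$ exactly where $c_1^n$ differs from the residual. So at every block length the scheme has the rate and the distortion of $\mathcal{C}_1$. For $k\ge3$ and side information of full support, Corollary \ref{c:main} says that whenever any scheme avoids the penalty, this one does.

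It may be necessary to use a tiling that is not a coset of a subgroup. For $S=\{0,1,4,5\}\subset\Z_8$, the set $T=\{0,2\}$ is a tiling, while the only subgroup of order two is not even a packing.

It is also necessary to adapt the test channel to $S$. The rate (\ref{e:cap}) equals $I(X;U|Y)$ when $U$ is $X$ plus independent noise of law $\nu$. If $Z$ is uniform on a tile $S\ne\G$, the event $U-Y\notin S$ has positive probability, and on it the posterior of $Z$ is uniform. Then $\eps>0$, and Lemma \ref{l:excess} shows that (\ref{e:cap}) is strictly larger than $R_{WZ}(D)=R_Z(D)$.

\section{Conclusion}\label{s:concl}
We determined when the Wyner-Ziv rate penalty vanishes under Hamming distortion, for additive noise on a finite abelian group and side information of full support. At distortions strictly between the lossless and zero-rate values, it vanishes for noise uniform on a tile, for two-valued noise satisfying (\ref{e:res}), and in no other case. For noise with at least three values, a stable form of the converse extends the characterization to $\Z^d$. Two questions remain open. We do not know whether the upper bound of Theorem \ref{t:direct} can be improved to order $\delta^2$ for fixed $k$ and $D$. For non-abelian groups we found the possible noise probabilities, but not the supports that realize them in a given group.

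\end{document}
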